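# Certifying Confidence-Based Safety Filters via Cost Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence-based safety filter of Curi, Lederer, Hirche and Krause corrects a learned policy so that state constraints hold with high probability. We give a short, self-contained proof of its safety theorem. The proof follows one number: the expected margin between the cost-value and its critical level, counted on trajectories that have been safe so far. Each filtered step retains at least an explicit fraction $p$ of this number. If the model is calibrated with probability at least $1-\delta_f$, the system therefore stays safe for $K$ steps with probability at least $(1-\delta_f)p^K$. A one-dimensional example shows that this guarantee is the best possible.

## I. INTRODUCTION

A policy obtained by reinforcement learning may propose actions that damage the system it controls. The filter of Curi et al. [1] guards against this with the pessimistic cost-value of a backup policy. While this value is below a threshold, the filter admits only actions that keep it there in expectation. Above the threshold, the backup policy takes over. The main theorem of [1], Theorem 4.1, states that this switching rule is safe with high probability over a finite horizon.

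*Related work.* The analysis in [1] constructs a ladder of sub-level sets, estimates the transition probabilities between them, and raises the resulting matrix to the $K$-th power. Lederer et al. [2] give a one-step argument for a risk-sensitive filter. They require the threshold condition throughout the certified region, so their argument does not cover the recovery phase in [1].

General exit bounds go back to Ville [3] and Kushner [4, Ch. III]. Cosner et al. [5] derive Kushner's bound by building a time-dependent supermartingale, applying Ville's inequality and optimizing a parameter. Laurenti and Lahijanian [6] and Chen et al. [7] instead compare a barrier function with the dynamic programming recursion for safety of Abate et al. [8]. The backward induction in [7], which treats safe and unsafe states separately, is the simplest published derivation we know. These general bounds concern affine drift conditions and do not discuss the switching rule of [1].

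*Our contributions.* We prove the theorem of [1] by passing to a *cost margin* with values in $[0,1]$. This choice settles both difficulties. The two modes of the filter merge through the inequality $\min\{a,b\}\ge ab$ on $[0,1]$. Since the margin vanishes on unsafe states, a *one-line scalar recursion* then handles the horizon. No ladder of sets, maximal inequality, stopping time or dynamic programming comparison is needed, and no external result is invoked.

The recursion is the familiar test-function estimate for a killed Markov chain, and the inequality it yields is a case of Kushner's bound. What we add is the reduction of the filter to this recursion, together with a proof that the resulting failure probability is *optimal*.

Section II fixes the setting. Sections III and IV contain the whole proof. Section V establishes optimality, and Section VI concludes. The Appendix examines the constant printed in [1].

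## II. PROBLEM STATEMENT AND BACKGROUND

The setting is that of [1]. States $x_k\in\mathcal X\subset\mathbb R^{d}$ evolve under actions $u_k\in\mathcal U$ according to
$$x_{k+1}=f^\star(x_k,u_k)+\omega_k, \tag{1}$$
where $f^\star$ is unknown and the $\omega_k$ are i.i.d. with zero mean. The state space is split into $\mathcal X_{\rm safe}$ and $\mathcal X_{\rm unsafe}$. As is implicit in [1], all sets and functions are measurable and all transitions stay in $\mathcal X$.

**Definition 1.** A policy is *$K$-step $\delta$-safe* for $x_0$ if its roll-out satisfies $x_0,\dots,x_K\in\mathcal X_{\rm safe}$ with probability at least $1-\delta$.

A learned model $(\mu,\sigma)$ and a constant $\beta>0$ define the plausible dynamics $\mathcal M=\{f:|f-\mu|\le\beta\sigma\text{ element-wise}\}$. The model is *calibrated* if $f^\star\in\mathcal M$.

**Assumption 1** ([1], [9]). The model is calibrated with probability at least $1-\delta_f$.

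The model and the policies are fixed before the roll-out and are independent of its noise. We write $S_K$ for the probability, given the model, that $x_0,\dots,x_K$ are all safe. If $S_K\ge s$ for every calibrated model, the policy is $K$-step $\delta$-safe with
$$\delta=1-(1-\delta_f)s. \tag{2}$$
As in [1], the thresholds below are treated as constants in this averaging step. If they vary with the model, our bounds on $S_K$ still hold, and any constant lower bound may serve as $s$.

Let $\gamma\in(0,1)$, and let $c$ be a bounded cost with $c\ge\hat c$ on $\mathcal X_{\rm unsafe}$. Fix any backup policy $\pi_{\rm safe}$. Let $C(f;x)$ be the expectation of $\sum_{k\ge0}\gamma^kc(x_k)$ when $\pi_{\rm safe}$ is run from $x$ with dynamics $f$. The pessimistic cost-value and its one-step prediction are
$$V(x)=\sup_{f\in\mathcal M}C(f;x),$$
$$Q(x,u)=\sup_{n\in[-1,1]^d}\mathbf E\big[V\big(\mu(x,u)+\beta\operatorname{diag}(\sigma(x,u))\,n+\omega\big)\big].$$
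We also set
$$C_{\min}=\inf_xC(f^\star;x),\qquad \bar\xi=\hat c+\gamma C_{\min},\qquad \underline V=\inf V,\qquad \bar V=\sup V.$$

The hypothesis on the backup policy in [1] is the drift condition
$$Q(x,\pi_{\rm safe}(x))\le V(x)-\alpha(V(x)-C_{\min})\qquad\forall x\in\mathcal X_{\rm safe}, \tag{3}$$
where $\alpha\ge0$ is increasing and $\alpha(0)=0$. We only use its consequence
$$Q(x,\pi_{\rm safe}(x))\le V(x)\qquad\forall x\in\mathcal X_{\rm safe}. \tag{4}$$

Given a threshold $\xi<\bar\xi$, there are two policies to certify.

*a) Backup policy:* Show that $\pi_{\rm safe}$ is safe from every safe state $x_0$ with $Q(x_0,\pi_{\rm safe}(x_0))\le\xi$.

*b) Filtered policy:* Show that a policy $\tilde\pi$ satisfying
$$\begin{aligned}Q(x,\tilde\pi(x))&\le\xi&&\text{if }V(x)\le\xi,\\ \tilde\pi(x)&=\pi_{\rm safe}(x)&&\text{if }V(x)>\xi\end{aligned} \tag{5}$$
is safe from every $x_0$ with $V(x_0)\le\xi$. The filter of [1] is the case where, in the first line, $\tilde\pi(x)$ is the admissible action closest to a nominal action $\pi^*(x)$.

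In both problems the initial condition implies $\underline V\le\xi$.

## III. BOUNDING SAFETY THROUGH COST MARGINS

We first turn $V$ into a margin that vanishes on unsafe states, and then follow this margin along a roll-out.

### A. The Cost Margin

With $z^+=\max\{z,0\}$, define
$$\varphi(v)=\frac{(\bar\xi-v)^+}{\bar\xi-\underline V},\qquad h(x)=\varphi(V(x)),\qquad p=\varphi(\xi)=\frac{\bar\xi-\xi}{\bar\xi-\underline V}. \tag{6}$$
The function $\varphi$ is non-increasing, $0\le h\le1$, and $0<p\le1$.

**Lemma 1.** For a calibrated model, $h=0$ on $\mathcal X_{\rm unsafe}$, and for all $x$ and $u$,
$$\mathbf E[h(f^\star(x,u)+\omega)]\ge\varphi(Q(x,u)). \tag{7}$$

*Proof.* For unsafe $x$, splitting off the first term of the cumulative cost gives
$$V(x)\ge C(f^\star;x)\ge c(x)+\gamma C_{\min}\ge\bar\xi,$$
so $h(x)=0$. Next, let $x'=f^\star(x,u)+\omega$. By calibration, $\mathbf E[V(x')]$ is one of the terms in the supremum defining $Q(x,u)$. Since $\mathbf E[Z^+]\ge(\mathbf E[Z])^+$, we obtain $\mathbf E[h(x')]\ge\varphi(\mathbf E[V(x')])\ge\varphi(Q(x,u))$. ∎

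The first half of this proof is the observation behind [1, Lemma 3.1].

### B. Propagating the Margin

An unsafe state has no margin, so discarding a trajectory at its first violation removes nothing from the expected margin. This gives the recursion.

**Lemma 2.** Fix a calibrated model. Suppose that a policy $\pi$ and a constant $\lambda>0$ satisfy
$$\mathbf E[h(f^\star(x,\pi(x))+\omega)]\ge\lambda h(x)\qquad\forall x\in\mathcal X_{\rm safe}.$$
Then the roll-out of $\pi$ from a safe state satisfies $S_K\ge\lambda^{K-1}\mathbf E[h(x_1)]$ for all $K\ge1$.

*Proof.* Let $I_k$ be the indicator that $x_0,\dots,x_k$ are safe, and put $a_k=\mathbf E[I_kh(x_k)]$. Then
$$a_{k+1}=\mathbf E[I_kh(x_{k+1})]\ge\lambda a_k. \tag{8}$$
The equality holds because $h$ vanishes on unsafe states. The inequality follows by conditioning on $x_0,\dots,x_k$, since $x_k$ is safe when $I_k=1$. As $h\le1$ and $I_0=1$, we conclude that $S_K=\mathbf E[I_K]\ge a_K\ge\lambda^{K-1}a_1=\lambda^{K-1}\mathbf E[h(x_1)]$. ∎

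## IV. SAFETY OF CONFIDENCE-BASED FILTERS

It remains to identify $\lambda$. We can take $\lambda=1$ for the backup policy and $\lambda=p$ for the filter.

### A. Certifying the Backup Policy

**Proposition 1.** Suppose that Assumption 1 and (4) hold. If $x_0$ is safe and $Q(x_0,\pi_{\rm safe}(x_0))\le\xi<\bar\xi$, then for every $K$ the policy $\pi_{\rm safe}$ is $K$-step $\delta$-safe for $x_0$ with $\delta=1-(1-\delta_f)p$.

*Proof.* Fix a calibrated model. By (4) and (7), Lemma 2 applies with $\lambda=1$. By (7) again, $\mathbf E[h(x_1)]\ge\varphi(\xi)=p$. Hence $S_K\ge p$ for all $K$, and (2) gives the claim. ∎

This proves [1, Proposition 4.1]. With $\mu=f^\star$, $\sigma=0$ and $\delta_f=0$, it also proves [1, Theorem 3.1]. The initial state must be safe in those statements too, since Definition 1 includes time $0$.

### B. Certifying the Filtered Policy

Proposition 1 does not apply to $\tilde\pi$, because the filter may raise the expected cost-value up to $\xi$ again and again. The main theorem shows that this costs at most a factor $p$ per step.

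**Theorem 1** ([1, Theorem 4.1], with explicit $\delta$). Suppose that Assumption 1 and (4) hold, and let $V(x_0)\le\xi<\bar\xi$. For every calibrated model, the constraint in (5) is feasible, and every policy $\tilde\pi$ satisfying (5) has $S_K\ge p^K$ for all $K\ge 0$. Thus $\tilde\pi$ is $K$-step $\delta$-safe for $x_0$ with
$$\delta=1-(1-\delta_f)\left(\frac{\bar\xi-\xi}{\bar\xi-\underline V}\right)^{K}. \tag{9}$$

*Proof.* Fix a calibrated model. If $V(x)\le\xi$, then $h(x)\ge p>0$. So $x$ is safe by Lemma 1, and the action $\pi_{\rm safe}(x)$ is feasible by (4). In particular, $S_0=1$.

At every safe $x$, (4) and (5) give $Q(x,\tilde\pi(x))\le\max\{\xi,V(x)\}$. By (7), and since $p$ and $h(x)$ lie in $[0,1]$,
$$\mathbf E[h(f^\star(x,\tilde\pi(x))+\omega)]\ge\min\{p,h(x)\}\ge p\,h(x). \tag{10}$$
At $x_0$ the minimum equals $p$, so $\mathbf E[h(x_1)]\ge p$. Lemma 2 with $\lambda=p$ yields $S_K\ge p^K$, and (2) gives (9). ∎

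The proof uses neither the rate $\alpha$ nor the nominal policy. It is unchanged if the law of the noise depends on the current state and action. It also works if the right-hand side of (4) is relaxed to $\max\{\xi,V(x)\}$.

**Remark 1.** Formula (9) says how to choose the threshold. For $K\ge1$, a target $\delta\in[\delta_f,1)$ is met whenever
$$\xi\le\bar\xi-(\bar\xi-\underline V)\left(\frac{1-\delta}{1-\delta_f}\right)^{1/K}.$$

## V. WORST-CASE ANALYSIS

This section is not needed for the proof above. It shows that the shorter argument gives up nothing, even under the stronger hypothesis (3).

**Proposition 2.** Fix $K\ge1$, $\gamma$, $\delta_f$, $\alpha$ and numbers $\underline V\le\xi<\bar\xi\le\bar V$. There is an instance with these parameters that satisfies Assumption 1, (3) and $V(x_0)\le\xi$, and in which the filter of [1] is safe for $K$ steps with probability exactly $(1-\delta_f)p^K$.

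*Proof.* Let $\mathcal X=\mathbb R$, $\mathcal X_{\rm safe}=(-\infty,\frac12]$, $\mathcal U=[0,1]$ and $f^\star(x,u)=u$, with $\omega$ uniform on $[-\frac12,\frac12]$. An action $u$ then leads to an unsafe state with probability $u$. Define
$$W(x)=\begin{cases}\underline V,&x\le\frac12,\\ \bar\xi,&\frac12<x\le\frac32,\\ \bar V,&x>\frac32,\end{cases}\qquad c=W-\gamma\underline V,\qquad \hat c=\bar\xi-\gamma\underline V.$$
Take $x_0=0$, $\pi_{\rm safe}\equiv0$, $\pi^*\equiv1$ and $\sigma=0$. With probability $1-\delta_f$ the model is the correct one, $\mu(x,u)=u$. Otherwise it is $\mu(x,u)=(1-p)u$.

Under either model, $\pi_{\rm safe}$ keeps the state safe from time $1$ on. There the cost takes its least value $(1-\gamma)\underline V$. Hence $\pi_{\rm safe}$ minimizes the cumulative cost, and $V=c+\gamma\underline V=W$. It follows that $C_{\min}=\underline V$ and $\hat c+\gamma C_{\min}=\bar\xi$. At safe states, both sides of (3) equal $\underline V$.

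Under either model we also have
$$Q(x,u)=\underline V+\mu(x,u)(\bar\xi-\underline V),$$
so $Q(x,u)\le\xi$ is equivalent to $\mu(x,u)\le1-p$. With the correct model, the filter chooses $u^\circ=1-p$ at every safe state, and $S_K=p^K$. With the wrong model, it chooses $u^\circ=1$, and $S_K=0$. ∎

The restriction $\bar\xi\le\bar V$ holds by Lemma 1 whenever an unsafe state exists. Therefore (9) is the smallest $\delta$ that can be guaranteed in terms of $K,\gamma,\delta_f,\alpha,\xi,\bar\xi,\underline V$ and $\bar V$.

The statement of [1, Theorem 4.1] leaves $\delta$ unspecified. Its proof points to $1-(1-\delta_f)(1-\delta_{\rm FL})$, where $\delta_{\rm FL}$ is a matrix expression in these parameters and a step size. For every choice of parameters at which that value is a valid guarantee, (9) is at least as strong. The Appendix shows that it is not always valid, so the printed expression itself cannot be the target of a proof.

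**Remark 2.** Proposition 1 is also optimal when applied with the smallest admissible threshold, $\xi=Q(x_0,\pi_{\rm safe}(x_0))$. Take any instance satisfying (3), with this $\xi$ and with $v=V(x_0)$. Since $C_{\min}\le\underline V$ under calibration, we have $\xi\le v-\alpha(v-\underline V)$. Start the example above at the state $-1$, which is never revisited, and redefine $\pi_{\rm safe}(-1)=u^\circ$ and $c(-1)=v-\gamma\xi$. Then $Q(-1,u^\circ)=\xi$ and $V(-1)=v$, the other parameters are unchanged, and (3) still holds. For every $K\ge1$, this policy is safe with probability exactly $(1-\delta_f)p$.

## VI. CONCLUSION

The safety of confidence-based filters rests on two facts: unsafe states have no cost margin, and each filtered step retains at least a fraction $p$ of the margin in expectation. Together they prove the main theorem of [1] under a weaker drift condition, with a closed-form failure probability that cannot be improved.

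## APPENDIX

We explain why $\delta_{\rm FL}$ from [1, Proposition A.1] has to be replaced. Its derivation uses the upper bound in [1, Lemma A.1], which asserts that $\mathbf E[V(x')]\le\theta_1$ implies
$$\mathbb P(V(x')<\theta_2)\le\frac{\theta_2-\theta_1}{\bar V-\theta_2}\qquad\text{for }\underline V\le\theta_1<\theta_2<\bar V.$$
For the backup policy in Proposition 2, the left-hand side equals $1$, while the right-hand side tends to $0$ as $\theta_2\downarrow\theta_1$.

The final formula fails as well. Take $K=1$, $\underline V=0$, $\xi=\frac14$, $\bar\xi=1$, $\bar V=\frac94$ and $\alpha(s)=s/2$. These parameters are realized by Proposition 2. For a step size $\vartheta\in(0,\frac12]$, the levels defined in [1] are
$$\theta^{M+1}=\frac1{2(1+\vartheta)}\in\left[\tfrac13,\tfrac12\right],\qquad\theta^{i-1}=\left(1+\tfrac\vartheta2\right)\theta^i,$$
where $M$ is maximal subject to $\theta^1\le1$. Thus $M\to\infty$ as $\vartheta\to0$. Because $\theta^M-\alpha(\theta^{M+1})=\xi$, the last column of the matrix $P$ in [1] has entries
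$$p_{i,M}=\frac{\theta^i-\xi}{\theta^i}-\frac{\theta^{i+1}-\xi}{2}\ge\frac{\theta^i-\xi}{2}\ge\frac1{24},\qquad i=1,\dots,M.$$
Hence
$$\delta_{\rm FL}=1-\sum_{i=1}^Mp_{i,M}\le1-\frac M{24}.$$
This is negative for all sufficiently small $\vartheta$, so it cannot bound a probability.
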